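\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\CMD}{\mathrm{CMD}}
\newcommand{\GED}{\mathrm{GED}}
\newcommand{\TMD}{\mathrm{TMD}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\R}{\mathbb{R}}

\title{Cover Mover's Distance: The Exact Metric of Stable Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robustness and generalization bounds for graph neural networks are stated in a graph metric, and can be no sharper than that metric. Here, we determine the sharpest one for stable message passing. Call a network stable if each edit of the input changes its output by at most the cost of the edit. For any two attributed graphs, we prove that three numbers are equal: the largest output gap of a stable message passing network with sum readout, the least edit distance per sheet between finite covers of the graphs, and the value of a transport program of polynomial size. At distance zero this is Leighton's covering theorem. We then show that $\Theta(\log n/\varepsilon)$ layers are necessary and sufficient to approximate every stable network on $n$-node graphs within $\varepsilon$ per node and edge, and that polylogarithmic depth suffices if the approximation must itself be stable. On forests of arbitrary degree with discrete attributes, the metric approximates graph edit distance within $O(\log^3 n)$. Finally, the exact range of predictions that a training set allows on an unseen graph is computable by linear programming.
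\end{abstract}

\section{Introduction}

A model fitted on one set of graphs is usually applied to another. To say how far its output can move, one needs a distance between graphs. \citet{cj} asked for a distance suited to message passing graph neural networks (GNNs). It should vanish on the pairs that these networks cannot separate, and grow gradually as a graph is perturbed. Their Tree Mover's Distance (TMD) bounds the output gap of a graph isomorphism network (GIN) from above. However, TMD depends on a chosen depth and chosen weights, and a single edit can change it by an amount exponential in the depth. Later converse results are topological \citep{fine,graphop}, or have unspecified constants that depend on the graph size \citep{fsw}. A quantitative two-sided theory is one of the challenges listed by \citet{future}.

The two requirements lead to a question that does not involve architectures or weights. The standard measure of a perturbation is the graph edit distance (GED). So we ask: \emph{how far can message passing separate two graphs, if it has to be stable under every single edit?} The answer can be much smaller than GED, because message passing does not distinguish a graph from its covers, and distant graphs may have nearly identical covers. We prove that covers are the only obstruction, and that they can be optimized over efficiently. For all attributed graphs $G$ and $H$,
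\[
\max_{f\text{ stable}}|f(G)-f(H)|
\;=\;\min_{k\ge1}\ \min_{\substack{\tilde G,\tilde H\\ k\text{-fold covers}}}\frac{\GED(\tilde G,\tilde H)}{k}
\;=\;\LP(G,H).
\]
Here $f$ ranges over message passing networks with sum readout, of unrestricted width and depth, and $\LP$ is a two-level optimal transport problem. We call the common value the \emph{Cover Mover's Distance} (CMD). The identity loses no constant and assumes nothing about size, degree or density.

Our contributions are the following:
\begin{itemize}
\item We prove this identity, a Kantorovich duality for message passing and a robust form of Leighton's theorem (Theorems \ref{leighton} and \ref{duality}).
\item We determine the depth that stable tasks require up to a constant factor, and prove a universal approximation theorem that preserves stability (Theorems \ref{depth} and \ref{universal}).
\item We show that TMD distorts CMD exponentially for every depth and all weights, while CMD is within a polylogarithmic factor of GED on forests (Proposition \ref{tmd} and Theorem \ref{forest}).
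\item We compute worst-case distribution shift and extrapolation error exactly (Theorems \ref{shift} and \ref{extra}).
\end{itemize}

\section{Related Works}

\paragraph{Graph Metrics for Message Passing}
TMD and the Weisfeiler-Lehman (WL) distance \citep{wld} compare computation trees by nested optimal transport. The tree distance \citep{boker} relaxes fractional isomorphism; see \citep{grohe} for a survey. \citet{fine} show that such metrics induce the same topology as GNN outputs on dense graphs, and \citet{graphop} develop a related theory that includes sparse graphs. FSW-GNN \citep{fsw} is bi-Lipschitz for TMD on graphs of bounded size. These works start from a metric and compare networks with it. We start from stability under edits and derive the metric.

\paragraph{Edit Distance, Covers and Linear Programs}
\citet{leighton}, answering a question of \citet{angluin}, proved that finite connected graphs with the same universal cover have a common finite cover. Our linear program is not new. Linearizations of this kind are standard for quadratic assignment \citep{aj} and for computing GED \citep{lerouge,fori}, and other transport relaxations are studied in \citep{bgg}. That fractional solutions can be realized on covers is an idea from decoding \citep{kv}. What we add is that this program is exactly the metric of stable message passing. GED \citep{sf} is NP-hard on trees \citep{grw}. Additive approximations are known for dense graphs \citep{dahan}, and polylogarithmic ones for strings and ordered trees with moves \citep{cm,gk}. We know of no published polylogarithmic approximation for unordered trees of arbitrary degree.

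\paragraph{Depth and Extrapolation of Graph Neural Networks}
Exact WL equivalence can require linearly many rounds \citep{krebs}. In contrast, packing and covering programs on bounded-degree graphs can be approximated in a number of rounds independent of the size \citep{kmw}. GNNs can also represent the values of general linear programs \citep{lpgnn}. Failures of extrapolation are studied in \citep{yehudai,xuextra}, and sufficient conditions for success in \citep{wittig}.

\section{Background on Edit Distance and Message Passing}

Graphs are finite, simple and undirected. Each node $v$ has an attribute $x_v$ in a metric space $(\mathcal X,d)$ of diameter at most $1$. We write $|G|=|V(G)|+|E(G)|$. An \emph{arc} $uu'$ is an edge with a direction.

An \emph{edit} inserts or deletes an edge or an isolated node at cost $1$, or changes an attribute from $x$ to $x'$ at cost $d(x,x')$. The least total cost of turning $G$ into a copy of $H$ is
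\begin{equation}\label{ged}
\GED(G,H)=|G|+|H|-\max_\pi\Big(\sum_{u\in\operatorname{dom}\pi}\big(2-d(x_u,x_{\pi(u)})\big)+2e(\pi)\Big),
\end{equation}
where $\pi$ is a partial injection from $V(G)$ to $V(H)$, and $e(\pi)$ counts the edges that it maps to edges. An optimal edit sequence can always do its deletions first and its insertions last.

The computation tree $T_v^1$ is a single node with attribute $x_v$. The tree $T_v^{L+1}$ attaches to that node the trees $T_u^L$ of all neighbors $u$. Let $T_v=(T_v^L)_{L\ge1}$. Trees are compared up to isomorphism, and two graphs are \emph{WL-equivalent} if their multisets of trees $T_v$ agree.

\begin{definition}[Stable Networks]
A \emph{network} is a map $f(G)=\sum_{v\in V(G)}\varphi(T_v)$ with values in a normed space. It has \emph{$L$ layers} if $\varphi$ depends only on $T_v^{L+1}$. It is \emph{stable} if every edit changes it by at most the cost of the edit, and \emph{$N$-stable} if this holds among graphs with at most $N$ nodes.
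\end{definition}

The sum-pooled embedding of any message passing GNN is a network. Conversely, if $\mathcal X$ is finite, every $L$-layer network with values in $\R^r$ is computed on graphs with at most $N$ nodes by an $L$-layer GIN \citep{gin,morris}. On those graphs every network has at most $2N$ layers, since color refinement on the union of two of them stabilizes within $2N$ rounds.

\section{Cover Mover's Distance: Optimal Transport between Covers}

\subsection{Distance between Covers}

A \emph{$k$-fold cover} of $G$ replaces each node by $k$ copies with the same attribute, and each edge by a perfect matching between the copies of its ends. It need not be connected. Every copy of $v$ has the computation tree $T_v$, so every network satisfies $f(\tilde G)=kf(G)$.

\begin{definition}[\textbf{Cover Mover's Distance}]
$\CMD(G,H)$ is the infimum of $\GED(\tilde G,\tilde H)/k$ over all $k\geq 1$ and all $k$-fold covers $\tilde G$ of $G$ and $\tilde H$ of $H$.
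\end{definition}

For example, a union of $n/3$ triangles and a path on $n$ nodes are at edit distance $\Omega(n)$. Their CMD is at most $1$, because the triangles and the $n$-cycle have a common cover.

\subsection{From Covers to Transport Plans}

A \emph{plan} consists of numbers $s(u,v)\ge0$ for nodes $u$ of $G$ and $v$ of $H$, and numbers $t(uu',vv')=t(u'u,v'v)\ge0$ for arcs $uu'$ of $G$ and $vv'$ of $H$, such that
\begin{gather}
\sum_v s(u,v)\le1,\qquad \sum_{v'}t(uu',vv')\le s(u,v),\qquad \sum_{u'}t(uu',vv')\le s(u,v),\label{local}\\
\sum_u s(u,v)\le 1.\label{column}
\end{gather}
Define
\[
\operatorname{gain}(s,t)=\sum_{u,v}s(u,v)\big(2-d(x_u,x_v)\big)+\sum_{uu',vv'}t(uu',vv'),
\]
and let $\LP(G,H)=|G|+|H|-\max\operatorname{gain}(s,t)$, with the maximum over plans.

As in TMD, a plan transports nodes, and for each pair of nodes it transports their neighbors. The difference is the symmetry of $t$: the two ends of an edge have to agree on where it goes. This condition takes the place of the recursion over depth.

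\begin{theorem}[\textbf{Robust Leighton Theorem}]\label{leighton}
For all $G,H$ we have $\CMD(G,H)=\LP(G,H)$, and the infimum defining $\CMD$ is attained. For every $k$ there are $k$-fold covers with
\[
\GED(\tilde G,\tilde H)/k\le\CMD(G,H)+4|G||H|/k .
\]
Moreover, $\CMD(G,H)=0$ if and only if $G$ and $H$ are WL-equivalent.
\end{theorem}

The program has $O(|G||H|)$ variables and constraints. Hence CMD is computable in polynomial time from rational attribute distances. All proofs are in Appendix \ref{proofs}.

\section{CMD and Stability of Graph Neural Networks}

\subsection{The Exact Lipschitz Bound}

\begin{theorem}[\textbf{Kantorovich Duality for Message Passing}]\label{duality}
Let $G,H$ have at most $n$ nodes.
\begin{enumerate}
\item[(a)] Every stable network satisfies $\|f(G)-f(H)\|\le\CMD(G,H)$. For $N\ge n$, every $N$-stable network satisfies this up to an additive $4|G||H|/\lfloor N/n\rfloor$.
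\item[(b)] Some stable real-valued network satisfies $f(G)-f(H)=\CMD(G,H)$.
\end{enumerate}
In particular, $\CMD$ is a pseudometric.
\end{theorem}

Part (a) uses stability only on graphs whose maximum degree is at most that of $G$ or $H$. So if the pooled embedding of a GNN moves by at most $\kappa$ per unit of edit cost on such graphs, and its head is $K$-Lipschitz, its outputs on $G$ and $H$ differ by at most $K\kappa\cdot\CMD(G,H)$. Part (b) says that no smaller distance works for all stable networks. The theorem also limits learned graph distances. If $\|f(G)-f(H)\|$ never exceeds GED, then it never exceeds CMD.

\subsection{Depth of Stable Networks}

The network in part (b) has unrestricted depth. The next theorem determines how much depth is needed.

\begin{theorem}[Logarithmic Depth is Sufficient and Necessary]\label{depth}
Let $L\geq1$.
\begin{enumerate}
\item[(a)] If two $n$-node graphs have the same multiset of trees $T_v^{L+1}$, then $\CMD(G,H)\le 8|G|\log_2 n/L$.
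\item[(b)] Suppose that $\mathcal X$ contains $17$ points at pairwise distance $1$. For all large $n$ and all $L\le\sqrt n$, there are graphs with at most $n$ nodes, maximum degree $3$ and the same multiset of trees $T_v^{L+1}$, such that
$\CMD(G,H)=\Omega\big(n\min\{1,\log n/L\}\big)$.
\end{enumerate}
\end{theorem}

By (a), the value of a stable network is determined within $\varepsilon|G|$ by the histogram of colors after $O(\log n/\varepsilon)$ rounds. By (b) and Theorem \ref{duality}, this is optimal up to a constant factor, whatever the readout. In particular, at any fixed depth some stable task on large cubic graphs is missed by $\Omega(n)$, although deeper message passing solves it.

The approximation given by (a) need not be stable. Stability can be kept with somewhat more layers.

\begin{theorem}[\textbf{Stable Universal Approximation}]\label{universal}
Let $N\ge2$ and $0<\varepsilon<1$. Let $\mathcal X$ be finite, with nonzero distances at least $1/N$. There is an $N$-stable network $\Phi$ with $O(\varepsilon^{-2}\log^2N)$ layers and values in some $(\R^r,\|\cdot\|_\infty)$ such that, on graphs with at most $N$ nodes:
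\begin{enumerate}
\item[(a)] $\|\Phi(G)-\Phi(H)\|_\infty$ is within $\varepsilon(|G|+|H|)$ of $\CMD(G,H)$;
\item[(b)] for every real function $h$ that is $1$-Lipschitz for $\CMD$, there is a $1$-Lipschitz $\psi$ with $|\psi(\Phi(G))-h(G)|\le\varepsilon|G|$.
\end{enumerate}
\end{theorem}

The depth does not depend on the degrees. Each coordinate of $\Phi$ is an explicit iteration with $O(N^2)$ numbers per arc, but the number $r$ of coordinates may be exponential. With $N\ge n\lceil4n^2/\varepsilon\rceil$, Theorems \ref{duality} and \ref{universal} give a finite form of the duality. On graphs with at most $n$ nodes, the largest gap of an $N$-stable network with $O(\varepsilon^{-2}\log^2N)$ layers is $\CMD(G,H)\pm\varepsilon(|G|+|H|)$.

\subsection{Comparison with TMD and Edit Distance}

No choice of hyperparameters brings TMD close to CMD.

\begin{proposition}[Distortion of TMD]\label{tmd}
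Fix any depth $L$ and weights $w$. Suppose $\alpha>0$ and $\alpha\,\CMD\le\TMD_w^L\le\beta\,\CMD$ on unattributed graphs with at most $n$ nodes and maximum degree $3$. Then $\beta/\alpha\ge2^{\Omega(n)}$.
\end{proposition}

On forests, stable message passing recovers the edit distance up to a polylogarithmic factor.

\begin{theorem}[Edit Distance of Forests]\label{forest}
Let distinct attributes be at distance $1$. For all forests $G,H$ with at most $n$ nodes, $n\geq2$, and arbitrary degrees,
\[
\CMD(G,H)\le\GED(G,H)\le O(\log^3n)\cdot\CMD(G,H).
\]
\end{theorem}

\section{Generalization under Distribution Shifts}

CMD extends to nonnegative combinations of graphs. To define $\CMD(\sum_i\alpha_iG_i,\sum_j\beta_jH_j)$, write the program for the two disjoint unions. Replace each bound $1$ in (\ref{local}) and (\ref{column}) by the weight of the graph that contains the node. Replace $|G|+|H|$ by $\sum_i\alpha_i|G_i|+\sum_j\beta_j|H_j|$.

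\begin{theorem}[Worst-Case Shift]\label{shift}
Let $p_S,p_T$ be finitely supported distributions on graphs. The largest value of $\mathbb E_{p_S}f-\mathbb E_{p_T}f$ over stable real networks is $\CMD(p_S,p_T)$. Over models $\psi\circ\Phi$, with $\Phi$ a stable network and $\psi$ a real $1$-Lipschitz head, it is the Wasserstein distance $\mathcal W_1(p_S,p_T)$ with ground cost $\CMD$.
\end{theorem}

For these models, CMD is therefore the smallest ground cost for the step that compares expectations in the domain adaptation bound of \citet{shen}, which \citet{cj} apply with TMD.

A test graph can be far from every training graph and still be predictable, for instance when it is a large graph assembled from familiar parts. The next result gives the exact answer.

\begin{theorem}[\textbf{Exact Extrapolation}]\label{extra}
Let $G_1,\dots,G_r$ have labels $y\in\R^r$ that some stable real network fits. For any graph $G$, put
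\[
U(y)=\min_{\alpha,\beta\ge0}\ \sum_i(\alpha_i-\beta_i)y_i+\CMD\Big(G+\sum_i\beta_iG_i,\ \sum_i\alpha_iG_i\Big).
\]
This is a linear program of polynomial size. The values $f(G)$ of the stable networks that fit the labels form exactly the interval $[-U(-y),\,U(y)]$. The least possible worst-case error in predicting $f(G)$ from $f(G_1),\dots,f(G_r)$ is $U(0)$.
\end{theorem}

Thus extrapolation, including extrapolation in size, is governed by the distance from the test graph to the \emph{linear span} of the training graphs.

\section{Conclusion}

Stability under edits and invariance under covers determine a single metric for message passing, and a small transport program computes it. This metric gives the depth needed for stable tasks and the exact error of extrapolation. Two questions remain. We do not know whether the depth in Theorem \ref{universal} can be lowered to $O(\log N/\varepsilon)$. We also do not know whether networks of finite depth that are stable on graphs of \emph{all} sizes can approach the maximum in Theorem \ref{duality}.

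\appendix
\section{Proofs}\label{proofs}

\subsection{Preliminaries}

We first build a plan from equal histograms, using the smaller-half argument of \citet{hopcroft}.

\begin{lemma}\label{halving}
If $n$-node graphs $G,H$ have the same multiset of trees $T_v^{L+1}$, with $L\ge1$, then $\LP(G,H)\le8|G|\log_2n/L$.
\end{lemma}

\begin{proof}
Call $T_v^{i+1}$ the $i$-color of $v$. For $i\le L$, each $i$-color is equally frequent in $G$ and $H$. For each $0\le i<L$ and each $i$-color, choose a most frequent $(i+1)$-color that refines it. A node is \emph{heavy} at step $i$ if it gets the chosen color, and \emph{light} otherwise. Whenever a node is light its class at least halves, so it is light at most $\log_2n$ times. Hence at some step $i$,
\[
B:=\sum_{u\in V(G)\text{ light}}(2+4\deg u)\le 8|G|\log_2n/L .
\]
The light nodes of $H$ have the same number and total degree, since the $(i+1)$-color determines the degree.

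For $i$-colors $c,c'$, let $n_c$ be the number of heavy nodes of color $c$. Let $m_{cc'}=m_{c'c}$ be the number of all arcs from color $c$ to color $c'$. Both numbers are the same in $G$ and $H$. Put $s(u,v)=1/n_c$ if $u,v$ are heavy of color $c$. Put $t(uu',vv')=1/m_{cc'}$ if both arcs go from $c$ to $c'$ and all four nodes are heavy. All other entries are $0$. Heavy nodes of color $c$ have a common number $\delta_{cc'}$ of neighbors of color $c'$, and $n_c\delta_{cc'}\le m_{cc'}$. So $(s,t)$ is a plan.

Let $a_{cc'}$ and $a'_{cc'}$ count the arcs from $c$ to $c'$ with two heavy ends in $G$ and in $H$. Then
\[
\sum t=\sum_{m_{cc'}>0}\frac{a_{cc'}a'_{cc'}}{m_{cc'}}\ge\sum_{c,c'}(a_{cc'}+a'_{cc'}-m_{cc'})\ge2|E(G)|-4\sum_{u\in V(G)\text{ light}}\deg u .
\]
The node part of the gain is twice the number of heavy nodes of $G$. As $|G|=|H|$, we get $\LP(G,H)\le B$.
\end{proof}

\subsection{Robust Leighton Theorem}

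\begin{proof}[Proof of Theorem \ref{leighton}]
\emph{From covers to plans.} Let $\pi$ be optimal in (\ref{ged}) for two $k$-fold covers. Let $k\,s(u,v)$ count the copies of $u$ that $\pi$ maps to copies of $v$. Let $k\,t(uu',vv')$ count the copies of the arc $uu'$ that it maps to copies of $vv'$. A copy of $u$ has exactly one neighbor over each neighbor $u'$ of $u$, and likewise in $H$. So $(s,t)$ is a plan. Its gain is $1/k$ times the maximum in (\ref{ged}), which gives $\LP\le\CMD$.

\emph{From plans to covers.} Take an optimal plan that is a vertex of the feasible polytope, and hence rational. Given $k$, put $S=\lfloor ks\rfloor$ and $T=\lfloor kt\rfloor$. A sum of floors is at most the floor of the sum, so
\[
\sum_{v'}T(uu',vv')\le S(u,v),\qquad\sum_{u'}T(uu',vv')\le S(u,v).
\]
We build a graph $F$ with $S(u,v)$ nodes of type $(u,v)$. For fixed $(u,v)$, consider the bipartite multigraph between the neighbors of $u$ and those of $v$ that has $T(uu',vv')$ edges between $u'$ and $v'$. Its degrees are at most $S(u,v)$. By K\H{o}nig's edge coloring theorem, it splits into $S(u,v)$ matchings. Assign one matching to each node of type $(u,v)$, and give that node a half-edge of type $(uu',vv')$ for each pair $(u',v')$ in its matching. The types $(uu',vv')$ and $(u'u,v'v)$ have equally many half-edges. Join them in pairs to form the edges of $F$.

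Project $F$ to $G$ by the first coordinate. At most $k$ nodes lie over each $u$, and each has at most one edge over each edge $uu'$. So $F$ is simple, and its edges over $uu'$ form a matching. Add nodes until $k$ lie over each $u$, and complete each of these matchings to a perfect one. This gives a $k$-fold cover $\tilde G$ that contains $F$. In the same way we obtain $\tilde H$. Identifying the two copies of $F$ in (\ref{ged}) gives
\[
\GED(\tilde G,\tilde H)\le k|G|+k|H|-\operatorname{gain}(S,T).
\]
Rounding down loses at most $2|V(G)||V(H)|+4|E(G)||E(H)|\le4|G||H|$, and loses nothing if $k$ clears all denominators. This proves the identity, the attainment and the bound for each $k$.

If $\CMD(G,H)=0$, attainment gives isomorphic $k$-fold covers, so $G$ and $H$ are WL-equivalent. The converse is Lemma \ref{halving} with $L\to\infty$.
\end{proof}

\subsection{Kantorovich Duality}

\begin{lemma}\label{char}
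A real function $f$ of graphs up to isomorphism is a network if and only if it is additive over disjoint unions and $f(\tilde K)=kf(K)$ for every $k$-fold cover.
\end{lemma}

\begin{proof}
Networks have both properties. Conversely, let $K,K'$ be connected graphs in which a common tree $T_v$ occurs. The tree of a node determines the trees of its neighbors, so the same trees occur in both graphs. Let $\delta_{cc'}$ be the number of neighbors with tree $c'$ of a node with tree $c$. In either graph the multiplicities satisfy $n_c\delta_{cc'}=n_{c'}\delta_{c'c}$, and by connectivity this fixes their ratios. Hence $|V(K')|$ copies of $K$ are WL-equivalent to $|V(K)|$ copies of $K'$. By Theorem \ref{leighton}, these two unions have isomorphic $k$-fold covers. Therefore $f(K)/|V(K)|=f(K')/|V(K')|$. Define $\varphi(T_v)$ to be this value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{duality}]
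(a) For $k$-fold covers,
\[
k\|f(G)-f(H)\|=\|f(\tilde G)-f(\tilde H)\|\le\GED(\tilde G,\tilde H).
\]
An edit sequence that deletes first and inserts last stays among graphs with at most $kn$ nodes, and never exceeds the maximum degree of $G$ and $H$. Now apply Theorem \ref{leighton}, with $k=\lfloor N/n\rfloor$ for the second claim.

(b) Fix $H$ and prices $b_v\ge0$ on its nodes. For any graph $K$ define
\begin{equation}\label{witness}
f_b(K)=|K|-\max\Big\{\operatorname{gain}(s,t)-\sum_{u,v}b_vs(u,v)\Big\},
\end{equation}
where $(s,t)$ satisfies all conditions for a plan from $K$ to $H$ except (\ref{column}).

The maximization splits over the components of $K$, so $f_b$ is additive. A solution for $K$ pulls back to any cover, and a solution for a cover can be averaged over the copies. Thus $f_b(\tilde K)=kf_b(K)$, and $f_b$ is a network by Lemma \ref{char}.

Adding an edge or an isolated node increases $|K|$ by $1$. It increases the maximum by a number in $[0,2]$. Indeed, each of the two new arcs carries $t$-mass at most $1$, and a new node gains at most $2$ since $b\geq0$. Changing $x$ to $x'$ changes the maximum by at most $d(x,x')$. So $f_b$ is stable.

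By linear programming duality for the constraints (\ref{column}), there is $b\ge0$ with
\[
\LP(G,H)=f_b(G)+|H|-\textstyle\sum_vb_v .
\]
The identity plan shows that $f_b(H)\le\sum_vb_v-|H|$. Hence $f_b(G)-f_b(H)\ge\CMD(G,H)$, and (a) gives equality.
\end{proof}

\subsection{Depth Bounds}

\begin{proof}[Proof of Theorem \ref{depth}]
Part (a) follows from Lemma \ref{halving} and Theorem \ref{leighton}. The construction for (b) is modeled on the shear maps of \citet{margulis}.

\emph{The graphs.} On $\mathbb F_2^2$ let $\langle a,b\rangle=a_1b_2+a_2b_1$. This is $1$ exactly when $a,b$ are nonzero and distinct. For $a\ne0$ and $z=(z_0,\dots,z_m)\in(\mathbb F_2^2)^{m+1}$, define
\[
(\tau_az)_0=z_0,\qquad(\tau_az)_i=z_i+\langle a,z_{i-1}\rangle a\quad(1\le i\le m).
\]
The map $\tau_a$ is linear, and it is an involution because $\langle a,a\rangle=0$. Form the cubic graph with nodes $(z,c)$, $c\in\mathbb F_2^2$, in which $(z,c)$ is joined to $(\tau_az,c+a)$ for each $a\ne0$. Give $(z,c)$ the attribute $(z_m,c)$. Replace each edge by a path of $\ell$ edges, whose inner nodes get a seventeenth attribute. Let $G$ be the part with $z_0=0$, and $H$ the part where $z_0$ is a fixed nonzero vector. Each has $n_0=4^{m+1}$ original nodes, $3n_0/2$ paths, and at most $3\ell n_0/2$ nodes.

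\emph{The trees agree if $L\le\ell(m-2)$.} After $j\le m$ steps from $(z,c)$ in the cubic graph, the attribute reached depends only on $c$, the steps taken, and $z_{m-j},\dots,z_m$. Consider the node at distance $i<\ell$ from $(z,c)$ on its path in direction $a$. Its tree $T^{L+1}$ is then a function of $(c,a,i,z_1,\dots,z_m)$ alone. These tuples describe each original node three times and each inner node twice, in both graphs. So the multisets of trees agree.

\emph{The distance is at least $n_0/6$.} Take $k$-fold covers and a partial injection $\pi$ between them. Call a node of $\tilde G$ \emph{good} if $\pi$ maps it to a node with the same attribute. Call one of the $3kn_0/2$ paths \emph{intact} if all its nodes are good and all its edges are preserved.

For a good original node over $(z,c)$, mapped to a node over $(z',c)$, put $y=z+z'$. Then $y_0\ne0$ and $y_m=0$. Its \emph{height} is the largest $j$ with $y_j\ne0$, so $j<m$. An intact path is mapped to a path in the same direction $a$, since $a$ is the sum of the values of $c$ at the ends. Along it, $y$ changes to $\tau_ay$. If $a\ne y_j$, then $(\tau_ay)_{j+1}=a\neq0$, so the height increases. Thus each good original node has at most one intact path along which the height does not increase. Every intact path has this property from at least one end, so at most $kn_0$ paths are intact.

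Each of the other paths, of which there are at least $kn_0/2$, contains a deleted edge or a node that is not good. Each such edge or node costs $1$ and lies on at most three paths. So $\GED(\tilde G,\tilde H)\ge kn_0/6$.

\emph{Parameters.} Take the largest $m$ with $4^{m+1}\le\sqrt n/2$, and let $\ell=\lceil L/(m-2)\rceil\leq\sqrt n$. Take disjoint copies of $G$ and of $H$ with between $n/2$ and $n$ nodes in total. Covers of these unions are covers of $G$ and $H$, so the lower bound is multiplied by the number of copies. The distance is at least $n/(18\ell)=\Omega(n\min\{1,\log n/L\})$.
\end{proof}

\subsection{Stable Universal Approximation}

\begin{lemma}\label{smooth}
In the setting of Theorem \ref{universal}, let $f_b$ be defined by (\ref{witness}) for some $H$ with at most $N$ nodes. There is an $N$-stable network $\hat f$ with $O(\varepsilon^{-2}\log^2N)$ layers such that $|\hat f(K)-f_b(K)|\le\varepsilon|K|$ for all $K$ with at most $N$ nodes.
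\end{lemma}

\begin{proof}
If $\varepsilon<1/N$, the $2N$-layer version of $f_b$ suffices. Otherwise put $\eta=\varepsilon/5$. We regularize $f_b$ in a way that keeps it stable, and then solve the regularized problem so precisely that stability survives.

\emph{Local form.} For each arc $e$ of $K$, let $q_e$ be a nonnegative vector indexed by the arcs of $H$. Write $q_u=(q_{uu'})_{u'}$. Let $c_u(q_u)$ be the minimum of $1-\sum_vs_v(2-d(x_u,x_v)-b_v)$ over $s\ge0$ with
\[
\sum_vs_v\le1,\qquad\sum_{v'}q_{uu'}(vv')\le s_v,\qquad\sum_{u'}q_{uu'}(vv')\le s_v,
\]
or $+\infty$ if there is no such $s$. This function is convex, polyhedral and nondecreasing. It is finite for all small positive $q_u$, and $\|q_{uu'}\|_1\le1$ wherever it is finite. With bars for reversed arcs and $C(q)=\sum_uc_u(q_u)$,
\[
f_b(K)=\min_q\ C(q)+\sum_{\{e,\bar e\}}\Big(1-2\sum_a\min\{q_e(a),q_{\bar e}(\bar a)\}\Big).
\]
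To see this, take $q=t$ in one direction and $t(e,a)=\min\{q_e(a),q_{\bar e}(\bar a)\}$ in the other.

\emph{Regularization.} The convex function $g(y,z)=\sqrt{(y-z)^2+\eta^2(y+z)^2}-y-z$ satisfies $0\le g(y,z)+2\min\{y,z\}\le\eta(y+z)$ for $y,z\geq0$. Put $\mu=\eta/(3\ln N)$ and
\[
S(q)=\sum_{\{e,\bar e\}}\Big(1+\sum_ag\big(q_e(a),q_{\bar e}(\bar a)\big)\Big),\qquad
\Omega(q)=\sum_{e,a}q_e(a)\ln q_e(a).
\]
Let $F=C+S+\mu\Omega$ and $R(K)=\min F$. As $H$ has at most $N^2$ arcs, each arc of $K$ contributes a number in $[-\eta,0]$ to $\mu\Omega$. Thus $|R(K)-f_b(K)|\le2\eta|E(K)|$.

Adding an edge raises $R$ by at most $1$, since we may set its variables to zero. It lowers $R$ by at most $1+2\eta$, since the terms of that edge sum to at least $-1-2\eta$, and dropping its variables does not increase $C$. Every other edit changes $R$ by at most its cost.

\emph{The iteration.} We use the Bregman gradient method of \citep{bbt,lfn}. The second derivative of the Euclidean norm at $w$ in direction $\dot w$ is at most $\|\dot w\|^2/\|w\|$. So for $y,z>0$, the second derivative of $g$ in direction $(\dot y,\dot z)$ is at most
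\[
\frac{2(\dot y^2+\dot z^2)}{\eta(y+z)}\le\Lambda\Big(\frac{\dot y^2}{y}+\frac{\dot z^2}{z}\Big),\qquad\Lambda=\frac2\eta .
\]
Hence $\Lambda\Omega-S$ is convex. Let $D(q,q')=\sum(q\ln(q/q')-q+q')$ be the Bregman divergence of $\Omega$. Start with $q^0\equiv1$, and let $q^{i+1}$ minimize
\[
M_i(q)=C(q)+\mu\Omega(q)+S(q^i)+\langle\nabla S(q^i),q-q^i\rangle+\Lambda D(q,q^i).
\]
The minimizer is unique. It is strictly positive, because $C$ is polyhedral and $y\ln y$ has slope $-\infty$ at $0$.

Let $q^*$ minimize $F$. The convexity of $\Lambda\Omega-S$, of $M_i-(\Lambda+\mu)\Omega$, and of $S$ gives, in this order,
\begin{align*}
F(q^{i+1})\le M_i(q^{i+1})&\le M_i(q^*)-(\Lambda+\mu)D(q^*,q^{i+1})\\
&\le F(q^*)+\Lambda D(q^*,q^i)-(\Lambda+\mu)D(q^*,q^{i+1}).
\end{align*}
Since $F(q^{i+1})\ge F(q^*)$, the divergence shrinks by a factor $1+\mu/\Lambda$ in each step. Also $D(q^*,q^0)\le N^4$. Therefore
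\[
0\le F(q^{i+1})-R(K)\le\Lambda N^4(1+\mu/\Lambda)^{-i}.
\]
For some $I=O(\varepsilon^{-2}\log^2N)$ we get $0\le F(q^I)-R(K)\le\eta/N$. Set $\hat f(K)=F(q^I)/(1+3\eta)$. Every nontrivial edit costs at least $1/N$, so $\hat f$ changes by at most the cost of each edit. Using $|f_b(K)|\le|K|$, we also get $|\hat f(K)-f_b(K)|\le5\eta|K|$.

\emph{Locality.} The function $M_i$ is a sum of functions of the separate blocks $q_u$. So $q_u^{i+1}$ is determined by $x_u$ and the pairs $(q^i_{uu'},q^i_{u'u})$. By uniqueness, this rule is equivariant under permutations of the neighbors. By induction, $q^i_{uu'}$ is a function of $(T_u^{i+1},T_{u'}^{i+1})$. Split each edge term of $F(q^I)$ equally between the two ends. This writes $\hat f$ as a network with $I+1$ layers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
There are finitely many graphs with at most $N$ nodes. Let $\Phi^*$ have one coordinate $f_b$ for each ordered pair of them, chosen as in Theorem \ref{duality}(b). Then $\|\Phi^*(G)-\Phi^*(H)\|_\infty=\CMD(G,H)$. Apply Lemma \ref{smooth} to each coordinate to get an $N$-stable $\Phi$ with $\|\Phi(G)-\Phi^*(G)\|_\infty\le\varepsilon|G|$. This gives (a). For (b), let $\psi(y)=\min_H\big(h(H)+\|y-\Phi^*(H)\|_\infty\big)$. This function is $1$-Lipschitz and satisfies $\psi\circ\Phi^*=h$.
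\end{proof}

\subsection{Distortion of TMD}

\begin{proof}[Proof of Proposition \ref{tmd}]
All attributes equal $1$, and the graphs below have no isolated nodes. Let $\lambda_l$, $1\le l\le L$, be the product of the weights that TMD applies to level $l$. By the definition in \citep{cj}, matching a tree to a blank costs $\sum_l\lambda_lW_l$, where $W_l$ is the number of its nodes on level $l$. Matching two trees that agree on the first $R$ levels costs at most $\sum_{l>R}\lambda_l(W_l+W'_l)$.

For one copy of $K_4$ against two copies, TMD equals $A=4\sum_l\lambda_l3^{l-1}$, while $\CMD\le10$. Hence $A\le10\beta$.

Let $r=\lfloor n/2\rfloor$. Let $G$ consist of two paths on $r$ nodes, and $H$ of paths on $r-1$ and $r+1$ nodes. Their multisets of trees of depth $R=\lfloor(r-1)/2\rfloor$ agree, since no such tree sees both ends of a path. Thus
\[
\TMD_w^L(G,H)\le4r\sum_{l>R}\lambda_l2^{l-1}\le r(2/3)^RA .
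\]
Covers of paths are disjoint copies, and an edit changes the number of components that are $r$-node paths by at most $2$. So $\CMD(G,H)\ge1$. Therefore $\alpha\le10\beta r(2/3)^R$.
\end{proof}

\subsection{Edit Distance of Forests}

\begin{proof}[Proof of Theorem \ref{forest}]
The first inequality follows by taking $k=1$. For the second, note that a $k$-fold cover of a forest is a union of $k$ copies. An optimal edit sequence between the covers can thus stay among forests whose components have at most $n$ nodes. This gives the following principle.
\begin{quote}
$(*)$ If a map $\Psi$ from such forests to a normed space is additive over disjoint unions and changes by at most $\kappa$ per edit, then $\|\Psi(G)-\Psi(H)\|\le\kappa\,\CMD(G,H)$.
\end{quote}
We apply it to an unrooted heavy path decomposition \citep{st}, and to a form of recompression \citep{jez} that respects reversal. Counting the blocks of a consistent parsing is the idea of \citet{cm}.

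\paragraph{Step 1: From forests to words.}
The \emph{branches} at $u$ are the components left when $u$ is removed from its tree. Let $r(u)$ be the number of nodes in all but the two largest branches. A branch is \emph{big} if it has more than $r(u)$ nodes, and \emph{small} otherwise. At most two branches at $u$ are big. Equivalently, a branch is small if its size is at most the total size of the other branches minus the largest of them. In particular, a small branch has fewer than half of the nodes of its tree.

An edge is a \emph{link} if it leads into a big branch from both ends. Any other edge leads from exactly one end $u$ into a small branch, rooted at the other end $v$. We replace it by a \emph{slot} at $u$ and a \emph{plug} at $v$, both marked with the isomorphism type of that rooted attributed branch.

The links partition the nodes into paths. Each path carries at most one plug, since two plugs would point to disjoint sets with more than half of the nodes each. The slots on the path of a plug therefore have smaller types than the plug. By induction on the size of types, \emph{any} type-preserving pairing of slots with plugs rebuilds the forest up to isomorphism.

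The \emph{letter} of a node is the integer vector that holds the indicator of its attribute and its numbers of slots and plugs of each type. The paths spell a multiset $W(F)$ of words, read up to reversal.

We claim that one edit changes $O(\log n)$ links, and changes the letters by $O(\log n)$ in total $\ell_1$ norm. Suppose the edge $xx'$ is deleted, and root the new tree of $x$ at $x$. Call $u\ne x$ \emph{exceptional} if its branch toward $x$ is now small. The subtree at an exceptional node has more than half of the nodes, so the exceptional nodes lie on one path from $x$. From one of them to the next, the branch toward $x$ at least doubles, by the second description of small branches. So there are $O(\log n)$ of them.

At any other $u\neq x$, the branch toward $x$ is big after the deletion, and hence also before it. So $r(u)$ and the small branches at $u$ are unchanged. At $x$ or an exceptional node, at most five branches change their status or type: the one toward the deleted edge, and those that are big before or after. Each affects $O(1)$ slots, plugs and links. The same holds on the side of $x'$. A change of the attribute of $x$ is handled by the same argument, and an isolated node is a single letter of norm $1$. This proves the claim.

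\paragraph{Step 2: Matching the letters.}
Let $\mathrm{OT}$ be the least cost of a partial matching between the letters of $G$ and of $H$. A matched pair costs its $\ell_1$ distance, and an unmatched letter costs its $\ell_1$ norm. By Kantorovich--Rubinstein duality and the integrality of bipartite matchings,
\[
\mathrm{OT}=\max_\phi\Big(\sum_{a\text{ in }G}\phi(a)-\sum_{a\text{ in }H}\phi(a)\Big),
\]
where $\phi$ is $1$-Lipschitz with $\phi(0)=0$. Step 1 and $(*)$ give $\mathrm{OT}\le O(\log n)\,\CMD(G,H)$. The formula also shows that removing equal letters from both sides does not change $\mathrm{OT}$.

\paragraph{Step 3: Parsing the words.}
Split each letter $a$ into two symbols $a\bar a$. Every symbol $A$ will have a partner $\bar A\ne A$, and reversing a word replaces each symbol by its partner. We use three kinds of compression step, each with fresh symbols.
\begin{enumerate}
\item[(i)] Replace each maximal run $A^p$, $p\ge2$, by a symbol $[A,p]$, with partner $[\bar A,p]$.
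\item[(ii)] Consider each maximal alternating stretch $A\bar AA\cdots$ of length $p\ge3$. If $p$ is odd, replace it by $\langle A,p\rangle$, with partner $\langle\bar A,p\rangle$. If $p$ is even, the stretch equals its own reversal. Replace its two halves by $\langle A,p\rangle$ and a fresh partner of that symbol.
\item[(iii)] Choose a set $\mathcal A$ with one symbol from each pair of partners. Replace each occurrence of $AB$ with $A,\bar B\in\mathcal A$ and $B\ne\bar A$ by $(A,B)$, with partner $(\bar B,\bar A)$. These occurrences are disjoint.
\end{enumerate}
Each step commutes with reversal.

Count the triples of consecutive symbols in the current words of $G$ and $H$. Each triple contains a pair $AA$, or is alternating, or contains a pair $AB$ with $B\notin\{A,\bar A\}$. One of the three cases covers a third of the triples. The corresponding step then removes a number of symbols proportional to the count, from words of length at least three. For (iii) this holds for some $\mathcal A$, because a random $\mathcal A$ merges each such pair with probability $1/4$. Removing $j$ symbols from such a word removes at least $j/2$ triples. So a suitable sequence of $I=O(\log n)$ steps leaves only words with at most two symbols. Fix this sequence, extend the sets $\mathcal A$ arbitrarily, and apply it to all words.

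For $0\le i\le I$, let $\Psi_i$ count the symbols after $i$ steps, identifying partners. Let $\Psi_{I+1}$ count whole words. Suppose a word is cut in two. After $i$ steps, the word reads $XMY$ and its parts read $XM'$ and $M''Y$, where $M,M',M''$ have $O(i)$ symbols. Indeed, a step treats the two copies of $X$ alike, except for the run, stretch or pair that contains the last symbol, and likewise for $Y$. So a cut changes $\Psi=(\Psi_0,\dots,\Psi_{I+1})$ by $O(\log^2n)$ in $\ell_1$. So does adding a one-letter word. By Step 1, an edit of the forest amounts to $O(\log n)$ such operations or their inverses. With $\Delta_i=\|\Psi_i(G)-\Psi_i(H)\|_1$, principle $(*)$ gives
\[
\textstyle\sum_i\Delta_i\le O(\log^3n)\,\CMD(G,H).
\]

\paragraph{Step 4: Cutting the words.}
We cut the words of $G$ and $H$ and cancel identical pieces between the two sides, from the top level down. First cancel identical words, leaving $\Delta_{I+1}$ words. Cut these into symbols and cancel again, leaving $\Delta_I$ single symbols.

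Suppose $\Delta_i$ single symbols of level $i\geq1$ remain, and undo step $i$. This gives $\Delta_i$ pieces. If the step was of kind (iii), cut every pair. Otherwise the pieces with more than one symbol are all runs or all stretches. While both sides have such a piece over the same $\{A,\bar A\}$, take one from each side. After a possible reversal, the shorter one, minus at most its first symbol, is a prefix of the longer one. Cancel this prefix. This uses at most two cuts, creates at most two single symbols, and reduces the number of pieces with more than one symbol. So it happens at most $\Delta_i$ times.

Afterwards there are $O(\Delta_i)$ single symbols, and for each $\{A,\bar A\}$ one side has only single symbols. Cancellation preserves differences of counts, so the remaining pieces have $O(\Delta_i+\Delta_{i-1})$ symbols in total. Cut them all into single symbols and cancel, leaving $\Delta_{i-1}$.

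On reaching level $0$ we have made $O(\sum_i\Delta_i)$ cuts. For each letter $a\bar a$ that was cut in the middle, cut on both sides of it instead. Now $W(G)$ and $W(H)$ are cut at $O(\sum_i\Delta_i)$ links into pairs of identical words and leftover single letters.

\paragraph{Step 5: The edit sequence.}
Let $\pi$ match the identical words, and match the leftover letters optimally. By Step 2, its total letter cost is $\mathrm{OT}$. It preserves every link that was not cut. At each matched pair of nodes, pair up as many slots and plugs of equal type as possible. Suppose that, for some type, $\sigma$ slots and $\rho$ plugs of $G$ are paired with those of $H$. By Step 1, we may rebuild both forests so that $\min\{\sigma,\rho\}$ edges of this type correspond under $\pi$. The other edges of this type number at most the unpaired slots and plugs. Those, the unmatched nodes and the changed attributes are all paid for by $\mathrm{OT}$. Hence
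\[
\GED(G,H)\le\mathrm{OT}+O\big(\textstyle\sum_i\Delta_i\big)\le O(\log^3n)\,\CMD(G,H).\qedhere
\]
\end{proof}

\subsection{Distribution Shift and Extrapolation}

Let $\mathcal F$ be the set of stable real networks. It is convex and symmetric. By Lemma \ref{char} it is closed under pointwise limits, and its members satisfy $|f(K)|\le|K|$. So it is compact in the product topology. We claim that for nonnegative weights,
\begin{equation}\label{weighted}
\CMD\Big(\sum_i\alpha_iG_i,\sum_j\beta_jH_j\Big)=\max_{f\in\mathcal F}\Big(\sum_i\alpha_if(G_i)-\sum_j\beta_jf(H_j)\Big).
\end{equation}
For integer weights, the left side is the CMD of the two unions of copies. This is because a plan for the unions can be summed over copies, and a weighted plan can be spread evenly over them. So Theorem \ref{duality} gives (\ref{weighted}) in this case. Both sides are positively homogeneous and continuous in the weights, which proves the claim.

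\begin{proof}[Proof of Theorem \ref{shift}]
The first statement is (\ref{weighted}). For the second, every model $\psi\circ\Phi$ is $1$-Lipschitz for CMD by Theorem \ref{duality}(a). Conversely, on the finite union of the supports, every $1$-Lipschitz function has the form $\psi\circ\Phi^*$, as in the proof of Theorem \ref{universal}. Kantorovich--Rubinstein duality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{extra}]
The weights enter the constraints and the objective of the weighted program linearly, so $U(y)$ is a linear program. Put $\gamma=\alpha-\beta$. By (\ref{weighted}) and the minimax theorem for the compact convex set $\mathcal F$,
\begin{align*}
U(y)&=\inf_{\gamma\in\R^r}\max_{f\in\mathcal F}\Big(f(G)+\sum_i\gamma_i\big(y_i-f(G_i)\big)\Big)\\
&=\max\{f(G):f\in\mathcal F,\ f(G_i)=y_i\text{ for all }i\}.
\end{align*}
This is finite, so the linear program attains it. Symmetry gives the lower endpoint, and convexity gives all values in between.

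If $f,f'\in\mathcal F$ agree on the training graphs, then $(f-f')/2\in\mathcal F$ vanishes on them. So every such interval has length at most $2U(0)$, and predicting its midpoint has error at most $U(0)$. For $y=0$ the interval is $[-U(0),U(0)]$, so no predictor does better.
\end{proof}

\end{document}
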